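\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\nap}{\not\approx}
\newcommand{\tr}[1]{\langle #1\rangle}

\begin{document}

\title[Tree-Shaped Lemmas in Geometric Resolution]{Tree-Shaped Lemmas Give Geometric Resolution the Strength of Frege Systems on Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric resolution derives lemmas that contain variables, and matching such lemmas is NP-complete. Restricting their shape makes matching easier. We determine what this costs in proof length, for constraint problems over a fixed domain of at least three named elements. When all lemmas are forests, the calculus is polynomially equivalent to Frege systems. The same holds for every minor-closed class of shapes that contains the forests and omits a planar graph. Every proper minor-closed subclass of the forests is exponentially weaker. Planar lemmas already give the strength of the whole calculus, which is that of extended Frege. On these problems, therefore, cycles in lemmas shorten proofs superpolynomially if and only if extended Frege is superpolynomially stronger than Frege. We obtain similar correspondences for a fixed set of first-order clauses over a growing named domain, where the one with Frege holds up to quasi-polynomial size. All results concern the existence of refutations, not their discovery by a search procedure.
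\end{abstract}

\maketitle

\section{Introduction}

This paper is about the value of variables in learnt lemmas. Suppose that $c_i(x)$ says that the constant $c_i$ has value $x$. Over a domain of three elements, the lemma
\[ c_1(x_1),\ldots,c_k(x_k),\ x_1\nap x_2,\ \ldots,\ x_{k-1}\nap x_k\ \to\ \bot \]
excludes $3\cdot 2^{k-1}$ assignments. Its disequalities form a path, so it is easy to match into an interpretation. If the disequalities may form any graph, then matching includes graph colouring.

Lemmas of this kind are derived by geometric resolution, a calculus introduced by de Nivelle and Meng \cite{NM}. De Nivelle \cite{N} found that matching dominated the running time of his prover, and developed faster algorithms for it. He ended with the question whether a calculus with an NP-complete basic operation is viable. He attributed the hardness to formulas having DAG-structure where one would otherwise have trees, and suggested that the same structure may give shorter proofs.

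We study this trade-off by restricting the graphs of lemmas and identifying the proof system that remains. We begin with the calculus. Only two-valued formulas are needed. In the notation of \cite{N}, their premises have label $\mathbf f$, their conclusions have label $\mathbf t$, and a disequality among the premises is written as an equality among the conclusions. We suppress the domain atoms $\#x$, since all our problems force a non-empty domain.

\begin{defi}
A \emph{body} is a finite set of atoms $p(x_1,\ldots,x_k)$, whose arguments are variables, and of disequalities $x\nap y$ between distinct variables. We identify $x\nap y$ with $y\nap x$. The \emph{graph} of a body has its variables as vertices. Two variables are adjacent if they occur in a common atom or disequality.

A \emph{geometric formula} has one of the forms
\[ \Phi\to B_1\vee\cdots\vee B_q, \qquad \Phi\to\exists y\,B, \]
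where $\Phi$ is a body and $B,B_1,\ldots,B_q$ are atoms. Free variables are universally quantified. For $q=0$ we write $\Phi\to\bot$.
\end{defi}

\begin{defi}\label{calculus}
A \emph{derivation} from a set $\Psi$ of geometric formulas is a sequence of bodies, called \emph{lemmas}. The lemma $K$ stands for $K\to\bot$. At a given point, a body $K$ is \emph{closed} if $L\Theta\subseteq K$ for some substitution $\Theta$, where $L$ is an earlier lemma or $(L\to\bot)\in\Psi$. Each lemma $K$ is obtained by one of the following rules.
\begin{description}
\item[SUBSUMPTION] $K$ is closed.
\item[DISJUNCTION RESOLUTION] Some instance $\Phi\to B_1\vee\cdots\vee B_q$ of a formula in $\Psi$ has $\Phi\subseteq K$, and every $K\cup\{B_j\}$ is closed.
\item[EXISTENTIAL RESOLUTION] Some instance $\Phi\to\exists y\,B(y)$ of a formula in $\Psi$ has $\Phi\subseteq K$. For a set $Z$ of variables and a fresh variable $v$, the body
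\[ K\cup\{B(v)\}\cup\{v\nap z\mid z\in Z\} \]
is closed, and so is $K\cup\{B(z)\}$ for every $z\in Z$.
\end{description}
A \emph{refutation} ends with the empty body. It records the substitutions used, and its \emph{size} counts all symbols, including those of $\Psi$. It is a \emph{$\mathcal C$-refutation} if the graph of every lemma belongs to the class $\mathcal C$.
\end{defi}

This is the calculus of \cite{NM}, presented with weakening and with the merging and resolution steps for one branching point combined into a single rule. We take this presentation as our definition. Note that supersets and instances of closed bodies are closed.

\begin{defi}\label{problem}
Let $n\ge3$ and $[n]=\{1,\ldots,n\}$. A \emph{finite domain problem} $\Sigma$ with $n$ values consists of finitely many \emph{cells} and \emph{nogoods}. A nogood is a set $\{c_1/a_1,\ldots,c_k/a_k\}$, with cells $c_i$ and values $a_i\in[n]$. It forbids this combination of values.

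The set $\Psi(\Sigma)$ uses a unary predicate $A_a$ for each value and a unary predicate $c$ for each cell. It consists of the following formulas, for all values $a\ne b$, all cells and all nogoods:
\[
\begin{array}{ll}
\text{(N1)} & \to\exists y\,A_a(y)\\
\text{(N2)} & \to A_1(x)\vee\cdots\vee A_n(x)\\
\text{(N3)} & A_a(x),\ A_b(x)\to\bot\\
\text{(N4)} & A_a(x),\ A_a(y),\ x\nap y\to\bot\\
\text{(C1)} & \to\exists y\,c(y)\\
\text{(C2)} & c(x),\ A_a(x),\ c(y),\ A_b(y)\to\bot\\
\text{(C3)} & c_1(x_1),\ A_{a_1}(x_1),\ \ldots,\ c_k(x_k),\ A_{a_k}(x_k)\to\bot.
\end{array}
\]
If a body contains $A_a(x)$, we say that $x$ has \emph{name} $a$.

The propositional clause set $\Gamma(\Sigma)$ has variables $[c/a]$. Its clauses are $\bigvee_a[c/a]$ for each cell, $\neg[c/a]\vee\neg[c/b]$ for $a\ne b$, and $\bigvee_i\neg[c_i/a_i]$ for each nogood.
\end{defi}

Formulas (N1)--(N4) say that the domain consists of $n$ named elements. Formulas (C1) and (C2) say that each cell is a flattened constant. Nothing in $\Psi(\Sigma)$ defines connectives or gates. Our main result is the following.

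\begin{thm}\label{main}
Fix $n\ge3$ and a minor-closed class $\mathcal C$ of graphs. For finite domain problems $\Sigma$ with $n$ values, compare $\mathcal C$-refutations of $\Psi(\Sigma)$ with propositional refutations of $\Gamma(\Sigma)$.
\begin{enumerate}
\item If $\mathcal C$ is a proper subclass of the forests, or omits a path, then $\mathcal C$-refutations are polynomially simulated by Frege refutations of constant depth. For some $\varepsilon>0$ and all large $m$, the pigeonhole problem with $m$ holes has no $\mathcal C$-refutation of size below $2^{m^\varepsilon}$. It has refutations of polynomial size whose lemmas are forests.
\item If $\mathcal C$ contains all forests but not all planar graphs, then $\mathcal C$-refutations are polynomially equivalent to Frege refutations. Bodies with graph in $\mathcal C$ can be matched in polynomial time.
\item If $\mathcal C$ contains all planar graphs, then $\mathcal C$-refutations are polynomially equivalent to extended Frege refutations. Matching bodies with graph in $\mathcal C$ is NP-complete.
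\end{enumerate}
\end{thm}

The closest earlier work is that of Pitassi and Urquhart \cite{PU}, who showed that the Haj\'os calculus for non-3-colourability has the strength of extended Frege. Iwama, Seto and Tamaki \cite{IST} studied a planar version. Part (3) uses their idea of representing circuits by colouring constraints. The main contribution lies in parts (1) and (2), which show that Frege is the system of acyclic lemmas, and that no forest can be excluded as a minor without losing this strength.

It is known that clauses with variables can give exponentially shorter proofs than ground resolution \cite{NV}. The effect of width on the cost of matching is also well understood \cite{Fr,Gr,CM}. Theorem~\ref{main} describes its effect on the length of proofs.

Section~\ref{sec-prop} lists the facts about propositional proofs that we use. Section~\ref{sec-block} shows how to manipulate small constraints inside lemmas. Sections~\ref{sec-forest} and~\ref{sec-planar} translate propositional refutations into geometric ones, and Sections~\ref{sec-back} and~\ref{sec-rank} translate in the other direction. We prove Theorem~\ref{main} in Section~\ref{sec-class}, and treat first-order clauses in Section~\ref{sec-fo}.

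\section{Propositional Proof Systems}\label{sec-prop}

Conjunctions and disjunctions may have any positive number of arguments. The \emph{depth} of a proof is the largest nesting depth of its formulas. Its size counts all symbols, including those of the input. A \emph{polynomial simulation} is a polynomial-time translation of refutations. General references are \cite{CR,K}.

\begin{description}
\item[F1] Frege is polynomially equivalent to the following sequent calculus, with depth preserved up to a constant factor. A line is a finite set $S$ of formulas in negation normal form, and asserts that they are not all true. Write $\overline\phi$ for the negation normal form of $\neg\phi$. The initial lines are $\{\ell,\overline\ell\}$ for literals $\ell$, and $\{\overline\ell_1,\ldots,\overline\ell_k\}$ for input clauses $\ell_1\vee\cdots\vee\ell_k$. The rules are weakening and
\[
\frac{S,\phi_i}{S,\bigwedge_j\phi_j}\qquad
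\frac{S,\phi_1\quad\cdots\quad S,\phi_m}{S,\bigvee_{j\le m}\phi_j}\qquad
\frac{S,\phi\qquad S,\overline\phi}{S}.
\]
The last rule is \emph{cut}. A refutation ends with the empty line.

\item[F2] Extended Frege is polynomially equivalent to extended resolution. One may assume that every extension variable is defined by a NAND gate $g\leftrightarrow\neg(h\wedge h')$, with clauses $g\vee h$, $g\vee h'$ and $\neg g\vee\neg h\vee\neg h'$.

\item[F3] Extended Frege polynomially simulates Frege with the substitution rule, which infers any substitution instance of a proven tautology \cite{KP}.

\item[F4] The pigeonhole clauses for $m+1$ pigeons and $m$ holes have Frege refutations of polynomial size \cite{B}. For every fixed depth there is an $\varepsilon>0$ such that, for large $m$, refutations of that depth need size $2^{m^\varepsilon}$ \cite{PBI,KPW}.
\end{description}

Every clause set can be read as a finite domain problem $\Sigma$. Its variables become cells, with $1$ for true and $2$ for false. Each clause becomes a nogood, and further nogoods forbid the values above $2$. The substitutions $p:=[p/1]$ in one direction, and $[p/1]:=p$, $[p/2]:=\neg p$, $[p/a]:=\bot$ for $a>2$ in the other, translate between refutations of the clause set and of $\Gamma(\Sigma)$. This works for extended Frege, Frege and constant-depth Frege.

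An \emph{elimination forest} of a graph is a rooted forest on its vertices, such that every edge of the graph joins a vertex to one of its ancestors. Its \emph{height} is the largest number of vertices on a path from a root to a leaf. The least possible height is the \emph{tree-depth} of the graph.

\section{Blockings Inside Lemmas}\label{sec-block}

In \cite{N}, a \emph{blocking} is a partial assignment that a matching must avoid. We express blockings of one or two variables by trees of disequalities. The construction is a form of the forbidding paths used in list colouring \cite{BC}.

\begin{defi}
The blocking $x/a$ is the body $\{x\nap z,\ A_a(z)\}$, where $z$ is new.

For distinct variables $x,y$ and values $a,b$, fix a sequence $a=e_0,e_1,\ldots,e_m=b$ in which every three consecutive values are distinct. We can take $m=2$ if $a\ne b$, and $m=3$ otherwise. The blocking $(x,y)/(a,b)$ consists of a path
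\[ x\nap u_1,\quad u_1\nap u_2,\quad\ldots,\quad u_m\nap y \]
through new variables, and the blockings $u_j/e$ for all $e\notin\{e_{j-1},e_j\}$.

The new variables are called \emph{inner}. Different blockings never share an inner variable.
\end{defi}

\begin{exa}
For $n=3$, the blocking $(x,y)/(1,2)$ is
\[ x\nap u_1,\ u_1\nap u_2,\ u_2\nap y,\quad u_1\nap z_1,\ A_2(z_1),\quad u_2\nap z_2,\ A_1(z_2). \]
If $x=1$, then $u_1=3$ and $u_2=2$, so that $y\ne2$.
\end{exa}

\begin{lem}\label{extend}
Interpret $A_e$ as $\{e\}$. Values for $x,y$ extend to a solution of the body $(x,y)/(a,b)$ if and only if they differ from the pair $(a,b)$.
\end{lem}
\begin{proof}
If $x=a$, the values $u_j=e_j$ are forced one after the other. They form a solution exactly when $y\ne b$. If $x\ne a$, put $u_j=e_{j-1}$ for $j<m$. Both $e_{m-1}$ and $e_m$ differ from $u_{m-1}=e_{m-2}$. One of them differs from $y$, and can be given to $u_m$.
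\end{proof}

\begin{lem}\label{rules}
Each of the following derivations takes a number of steps polynomial in $n$. The graph of each lemma in it is a subgraph of the graph of one of the bodies mentioned.
\begin{description}
\item[SPLIT] If $K\cup\{A_a(x)\}$ is closed for every $a$, derive $K$.
\item[ERASE] Suppose that $K\cup\{A_a(v)\}\cup\{v\nap z\mid z\in Z\}$ is closed, that $v$ does not occur in $K$, and that each $z\in Z$ has a name other than $a$ in $K$. Derive $K$.
\item[FORGET] If $K\cup\{c(v)\}$ is closed and $v$ does not occur in $K$, derive $K$.
\item[CLASH] If $K$ contains a blocking, together with the names that it forbids, derive $K$.
\item[DROP] Let $\sigma$ be a blocking whose inner variables do not occur in $K$. Suppose that $K\cup\sigma$ is closed, and that some variable to which $\sigma$ assigns a value has a different name in $K$. Derive $K$.
\item[EXCHANGE] Let $\sigma,\sigma'$ be the blockings $(x,y)/(a,b)$ and $y/b$, in either order, with inner variables outside $K$. If $A_a(x)\in K$ and $K\cup\sigma$ is closed, derive $K\cup\sigma'$.
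\end{description}
\end{lem}
\begin{proof}
SPLIT is disjunction resolution with (N2). ERASE is existential resolution with (N1), where (N3) closes the bodies $K\cup\{A_a(z)\}$. FORGET is existential resolution with (C1) and $Z=\emptyset$.

For a blocking $x/a$, CLASH follows from (N4). For $(x,y)/(a,b)$, put
\[ K_j=K\cup\{A_{e_1}(u_1),\ldots,A_{e_j}(u_j)\}. \]
The body $K_m$ is closed by (N4), because $u_m$ and $y$ both have name $b$. We obtain $K_{j-1}$ by SPLIT on $u_j$. The name $e_j$ gives $K_j$. Every other name already belongs to a neighbour of $u_j$, so (N4) applies. We end with $K_0=K$.

For DROP, the case of one variable is an application of ERASE. Otherwise, let $x$ have the different name, and let $y$ be the other variable. For each $e\in[n]$, Lemma~\ref{extend} extends that name of $x$ and the value $e$ of $y$ to the inner variables. Add all these values as names to $K\cup\sigma$. The result is closed. Every inner variable is now named differently from its neighbours, so ERASE removes them one at a time. This gives $K\cup\{A_e(y)\}$. SPLIT on $y$ gives $K$.

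For EXCHANGE, DROP gives $K\cup\{A_e(y)\}$ for each $e\ne b$, and CLASH gives $K\cup\sigma'\cup\{A_b(y)\}$. Now apply SPLIT on $y$. No lemma of this derivation contains both blockings.
\end{proof}

\section{Translation from Frege into Forests}\label{sec-forest}

We represent a formula by a forest that can be matched exactly when the formula is true. A matching chooses a true argument for each disjunction that it needs. Disjunctions that are not needed receive the value $n$.

\begin{defi}
Let $\phi$ be a formula in negation normal form over the variables $[c/a]$, with at most $n-1$ arguments in each connective. Let $\tau$ be either empty or a single assignment $x/a$. We write $\tau+v/b$ for the blocking $v/b$ in the first case, and for $(x,v)/(a,b)$ in the second. The body $T(\phi;\tau)$ is defined as follows, with all new variables distinct.
\begin{itemize}
\item Let $\ell$ be a literal on the cell $c$, and let $X(\ell)$ be the set of values of $c$ that make it false. For each $b\in X(\ell)$, the body $T(\ell;\tau)$ has a new variable $v_b$, the atom $c(v_b)$, and the blocking $\tau+v_b/b$.
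\item $T(\bigwedge_j\phi_j;\tau)$ is the union of the $T(\phi_j;\tau)$.
\item $T(\bigvee_{j\le m}\phi_j;\tau)$ has a new variable $q$. It consists of the blocking $\tau+q/n$, the blockings $q/j$ for $m<j<n$, and the bodies $T(\phi_j;q/j)$ for $j\le m$.
\end{itemize}
The blockings formed with the original $\tau$ are the \emph{top blockings}. We write $T(\phi)$ when $\tau$ is empty, and $T(S)$ for the disjoint union of the $T(\phi)$ with $\phi\in S$.
\end{defi}

These bodies are forests. If $\phi$ has depth $d\ge1$, their paths have length $O(d)$. The bodies $T(\phi)$ and $T(\phi;x/a)$ differ only in their top blockings. In this section, $K$ is a forest that does not contain the new variables of the trees added to it. Each of the next three lemmas gives a derivation of polynomial size that consists of forests.

\begin{lem}\label{idle}
If $K\cup T(\phi;x/a)$ is closed and $x$ has a name other than $a$ in $K$, then $K$ can be derived.
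\end{lem}
\begin{proof}
We use induction on $\phi$. For a literal, remove each blocking by DROP and each atom $c(v_b)$ by FORGET. For a conjunction, remove the conjuncts in turn.

For a disjunction, add $A_n(q)$. DROP removes the top blocking because of the name of $x$, and the blockings $q/j$ because of the name of $q$. Since $m<n$, the induction hypothesis removes each $T(\phi_j;q/j)$. Finally, ERASE removes $q$. Every subformula is visited once, and only subgraphs of the original forest occur.
\end{proof}

\begin{lem}\label{or}
Let $\phi=\bigvee_{j\le m}\phi_j$.
\begin{enumerate}
\item If every $K\cup T(\phi_j)$ is closed, then $K\cup T(\phi)$ can be derived.
\item If $K\cup T(\phi)$ is closed, then every $K\cup T(\phi_j)$ can be derived.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), add $A_j(q)$ to $K\cup T(\phi_j)$, and apply EXCHANGE to each top blocking. Each application attaches a separate component to $q$, so the graph remains a forest. We obtain
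\[ K\cup\{A_j(q)\}\cup T(\phi_j;q/j). \]
Now $K\cup T(\phi)$ follows by SPLIT on $q$. The displayed lemmas close the cases $j\le m$, and CLASH closes the others.

For (2), add $A_j(q)$. Remove the blockings $q/i$ with $i>m$ by DROP, and the bodies $T(\phi_i;q/i)$ with $i\ne j$ by Lemma~\ref{idle}. This leaves the displayed body. EXCHANGE detaches its top blockings from $q$, and ERASE removes $q$.
\end{proof}

The main step is the simulation of cut. The calculus can branch only on atoms, and branching on all cells of the cut formula would take exponentially many steps. We take the law of the excluded middle apart inside a single lemma. The idea resembles the reduction of cut and identity to atomic form in deep inference \cite{BT}.

\begin{lem}\label{cut}
If $K\cup T(\phi)$ and $K\cup T(\overline\phi)$ are closed, then $K$ can be derived.
\end{lem}
\begin{proof}
Put $M(\psi)=T(\psi\vee\overline\psi)$. This is defined because $n-1\ge2$. Lemma~\ref{or}(1) gives $K\cup M(\phi)$. We show how to simplify any lemma of the form $K'\cup M(\psi)$. First, Lemma~\ref{or}(2) gives $K'\cup T(\psi)$ and $K'\cup T(\overline\psi)$.

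Suppose that $\psi$ is not a literal. Exchanging $\psi$ and $\overline\psi$ if necessary, write $\psi=\bigwedge_{j\le m}\psi_j$. Since $\overline\psi$ is a disjunction, Lemma~\ref{or}(2) also gives every $K'\cup T(\overline{\psi_j})$. Define
\[ L_j=K'\cup M(\psi_1)\cup\cdots\cup M(\psi_j)\cup T(\psi_{j+1})\cup\cdots\cup T(\psi_m). \]
We have $L_0=K'\cup T(\psi)$. Lemma~\ref{or}(1), applied to $\psi_j\vee\overline{\psi_j}$, derives $L_j$. Its first premise is $L_{j-1}$, and its second premise contains $K'\cup T(\overline{\psi_j})$. Thus we can replace $M(\psi)$ by $M(\psi_1)\cup\cdots\cup M(\psi_m)$.

Suppose that $\psi$ is a literal on the cell $c$. For each value $a$, let $\ell\in\{\psi,\overline\psi\}$ be the literal with $a\notin X(\ell)$. Identifying all variables $v_b$ of $T(\ell)$ with one variable $v$ shows that
\[ K'\cup\{c(v),A_a(v)\}\cup\bigcup_{b\in X(\ell)}v/b \]
is closed. This body is a forest, as the component of $v$ is a star. DROP removes the displayed blockings. SPLIT on $v$, followed by FORGET, gives $K'$.

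We repeat these two operations, starting from $K\cup M(\phi)$. Between operations, the lemma consists of $K$ and of bodies $M(\psi)$ for disjoint subformula occurrences of $\phi$, possibly negated. Its size is therefore polynomial. Each occurrence is treated once, and we end with $K$.
\end{proof}

\begin{thm}\label{frege}
A Frege refutation of $\Gamma(\Sigma)$ of size $s$ and depth $d\ge1$ can be translated in polynomial time into a refutation of $\Psi(\Sigma)$ whose lemmas are forests of tree-depth $O(d(1+\log s/\log n))$. This holds uniformly in $n\ge3$.
\end{thm}
\begin{proof}
Use the sequent calculus of F1. Replace each large connective by a balanced tree of connectives of the same kind with at most $n-1$ arguments, and repeat the rules accordingly. The depth becomes $d'=O(d(1+\log s/\log n))$. We derive $T(S)$ for every line $S$.

For the initial lines we use the following observation. If $K\cup\{c(x),A_a(x)\}$ is closed, with $x$ not in $K$, then $K\cup T([c/a])$ can be derived. To see this, choose $b_0\ne a$ and apply SPLIT on $v_{b_0}$. The name $a$ is closed by assumption, and $b_0$ by CLASH. For another name $b$, apply SPLIT on $v_b$. Here the name $b$ is closed by CLASH, and all others by (C2).

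Starting from (C2) or (C3), repeated use of the observation gives the initial line of each negative clause. The remaining initial lines are $\{[c/a],\neg[c/a]\}$ and $\{\neg[c/b]\mid b\in[n]\}$. Both have the body $T(\neg[c/a])\cup T([c/a])$. By the observation, it is enough to derive $T(\neg[c/a])\cup\{c(x),A_a(x)\}$. This follows by SPLIT on $v_a$, using CLASH and (C2).

Weakening and the rule for conjunction are cases of subsumption. The rule for disjunction is Lemma~\ref{or}(1), and cut is Lemma~\ref{cut}. Subsumption also merges two copies of the same $T(\phi)$. All forests that occur have paths of length $O(d')$, and hence tree-depth $O(d')$.
\end{proof}

\section{Translation from Extended Frege into Planar Lemmas}\label{sec-planar}

When cycles are allowed, a lemma can contain a whole circuit. We call an interpretation \emph{named} if its domain is $[n]$, each $A_a$ holds exactly of $a$, and each cell holds of at most one element. Named interpretations represent partial assignments to the cells.

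\begin{thm}\label{ef}
An extended Frege refutation of $\Gamma(\Sigma)$ can be translated in polynomial time, uniformly in $n\ge3$, into a refutation of $\Psi(\Sigma)$ with planar lemmas. Each of these lemmas can be matched into named interpretations in polynomial time.
\end{thm}
\begin{proof}
By F2, we may start from a resolution refutation of $\Gamma(\Sigma)$ and the clauses of a NAND circuit. Draw the inputs $[c/a]$ on a horizontal line, grouped by cell. Draw the gates above them, with all wires running upwards and polynomially many crossings. Replace each crossing by a planar NAND circuit of constant size that passes its two inputs across each other \cite{M}. Resolution proves in constant size that the outputs of such a circuit equal the corresponding inputs. The old gate clauses thus have short derivations from the new ones, and we may assume that the circuit is planar.

We build a body $D$. For each cell it contains $c(v_c)$. For each propositional variable $g$, it has a variable $y_g$ and a group of blockings. Name $1$ means true and name $2$ means false. Every group contains $y_g/e$ for $e>2$. If $g=[c/a]$, the group also contains
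\[ (v_c,y_g)/(a,2),\qquad (v_c,y_g)/(b,1)\quad(b\ne a). \]
If $g$ is the NAND of $h$ and $h'$, the group has a new variable $q_g$, and also contains
\[
\begin{array}{c}
(y_g,y_h)/(2,2),\qquad (y_g,y_{h'})/(2,2),\qquad q_g/e\quad(e>3),\\[2pt]
(q_g,y_g)/(1,1),\qquad (q_g,y_h)/(2,1),\qquad (q_g,y_{h'})/(3,1).
\end{array}
\]
The graph of $D$ is planar. Place $v_c$ below the inputs of its cell, and $q_g$ at the position of its gate. The paths from $y_g$ to $y_h$ and $y_{h'}$ run on the two sides of the gate. Pendant vertices do not affect planarity.

For a clause $C$, let $D_C$ consist of $D$ and the names of the $y_g$ that make $C$ false. We derive $D_C$ for every clause of the refutation.
\begin{itemize}
\item For $g\vee h$ and $g\vee h'$, use CLASH. For $\neg g\vee\neg h\vee\neg h'$, use SPLIT on $q_g$ and CLASH.
\item For $\bigvee_a[c/a]$, use SPLIT on $v_c$ and CLASH.
\item For an input clause $\bigvee_i\neg[c_i/a_i]$, adding all atoms $A_{a_i}(v_{c_i})$ to $D_C$ gives a body closed by (C2) or (C3). Remove these atoms one at a time by SPLIT. CLASH closes the other cases.
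\item For a resolvent on $g$, use SPLIT on $y_g$. The premises close the names $1$ and $2$, and CLASH closes the rest.
\end{itemize}
The empty clause gives the lemma $D$.

We now remove the groups in reverse order. Suppose that the last remaining group belongs to the NAND $g$ of $h,h'$, and let $D'$ be the rest of the body. Give each of $y_h,y_{h'}$ a name from $\{1,2\}$, and give $y_g$ the resulting truth value. One of these three names is $2$, so $q_g$ can be named without violating any blocking of the group. DROP removes the blockings, and ERASE removes $y_g$ and $q_g$. We obtain $D'$ with the chosen names of the inputs. Input names above $2$ are closed by CLASH. Hence SPLIT on the inputs gives $D'$.

The group of $[c/a]$ is removed in the same way, by SPLIT on $v_c$. Finally, FORGET removes the atoms $c(v_c)$. The graph of every lemma is a subgraph of the graph of $D$.

Apart from names and cell atoms, every lemma consists of an initial sequence of complete groups and at most one incomplete group. In a named interpretation, each $v_c$ has at most one possible value. These values determine the $y_g$ of the complete groups. Try all values for $y_g,q_g$ in the incomplete group. The remaining variables induce a forest, so the matching can be completed or refuted in polynomial time.
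\end{proof}

\section{Translation into Propositional Proofs}\label{sec-back}

\begin{defi}
For each variable $x$, introduce propositional variables $[x/a]$ with $a\in[n]$. For a body $K$, the formula $\tr K$ says that exactly one $[x/a]$ is true for each variable $x$ of $K$, and that the translations of all members of $K$ are true:
\[
A_a(x)\mapsto[x/a],\qquad
c(x)\mapsto\bigvee_a([x/a]\wedge[c/a]),\qquad
x\nap y\mapsto\bigwedge_a\neg([x/a]\wedge[y/a]).
\]
\end{defi}

All propositional substitutions in this section act on the variables $[x/a]$ only. They leave $\Gamma(\Sigma)$ unchanged.

\begin{lem}\label{local}
For each lemma $K$ of a refutation of $\Psi(\Sigma)$, one can construct in polynomial time a constant-depth Frege derivation of $\neg\tr K$ from $\Gamma(\Sigma)$ and formulas $\neg\tr L\rho$. Here $L$ ranges over earlier lemmas, and $\rho$ substitutes variables or constants.
\end{lem}
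\begin{proof}
First, $\neg\tr L$ has a short derivation for each input formula $L\to\bot$. For (N3) and (N4) this is immediate. For (C2) and (C3), the translations of $c(x)$ and $A_a(x)$ imply $[c/a]$, because $x$ has only one value. So $\tr L$ contradicts a clause of $\Gamma(\Sigma)$.

If $L\Theta\subseteq K'$, then $\tr{K'}$ implies the corresponding instance of $\tr L$, conjunct by conjunct. We can therefore refute the translation of every closed body.

Now assume $\tr K$. Give the value $1$ to variables of the inference that are not in $K$, except for the fresh variable $v$. Subsumption has already been treated. In disjunction resolution with (N2), some $B_j$ is true, which gives the translation of the closed body $K\cup\{B_j\}$.

In existential resolution, $B(v)$ is true for some value $a$ of $v$. This is trivial for (N1), and follows from $\bigvee_a[c/a]$ for (C1). Consider each $a$ separately, substituting constants for the $[v/b]$. If some $z\in Z$ has value $a$, we obtain the translation of $K\cup\{B(z)\}$. Otherwise we obtain the translation of the premise that contains $v$. Each case gives a contradiction.
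\end{proof}

\begin{thm}\label{efback}
A refutation of $\Psi(\Sigma)$ can be translated in polynomial time into an extended Frege refutation of $\Gamma(\Sigma)$.
\end{thm}
\begin{proof}
By Lemma~\ref{local}, Frege with the substitution rule proves $\bigwedge\Gamma(\Sigma)\to\neg\tr K$ for the successive lemmas $K$. The last $\tr K$ is the constant true. Now apply F3.
\end{proof}

To obtain a Frege proof, we must avoid the substitution rule. This is possible when small formulas can find a matching whenever there is one.

\begin{defi}
A \emph{selector} for $K$ is a substitution $W$, which replaces the $[x/a]$ by formulas in the variables $[c/b]$, together with a Frege proof of $\tr K\to\tr K W$. Its size and depth are those of the proof.
\end{defi}

\begin{lem}\label{select}
Suppose that every lemma of a refutation of $\Psi(\Sigma)$ is given with a selector of depth at most $d$. Then a Frege refutation of $\Gamma(\Sigma)$ of depth $O(d)$ can be constructed in time polynomial in the total size of the refutation and the selectors.
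\end{lem}
\begin{proof}
We derive $\neg\tr K W_K$ for the successive lemmas $K$. Apply $W_K$ to the derivation from Lemma~\ref{local}. It now requires hypotheses of the form $\neg\tr L\rho W_K$.

Apply $\rho W_K$ to the proof in the selector of $L$. The formula $\tr L W_L$ contains only variables of $\Gamma(\Sigma)$, so the result proves
\[ \tr L\rho W_K\ \to\ \tr L W_L. \]
We have already derived $\neg\tr L W_L$, and the required hypothesis follows. Substitutions are applied only to selectors and to the translation of the current inference. Earlier derivations are reused unchanged, which gives the bounds on size and depth.
\end{proof}

The next construction formalizes the usual evaluation along a decomposition of small depth; compare \cite{EJT}.

\begin{lem}\label{depth}
From an elimination forest of height $t$ for a body $K$ of size $s$, one can construct a selector of depth $O(t)$ in time $(sn^t)^{O(1)}$.
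\end{lem}
\begin{proof}
The variables of each member of $K$ lie on one path from a root. Attach that member to its lowest variable. Let $\alpha$ assign values to a vertex $u$ and its ancestors. Let $P_\alpha$ be the conjunction of the members attached to $u$, evaluated under $\alpha$. It is a formula in the $[c/b]$. Define, from the leaves upwards,
\[ E_\alpha=P_\alpha\wedge\bigwedge_{u'\text{ child of }u}\ \bigvee_a E_{\alpha,u'/a}. \]
From the roots downwards, starting with $G_\emptyset=\top$, define
\[ G_{\alpha,u/a}=G_\alpha\wedge E_{\alpha,u/a}\wedge\bigwedge_{b<a}\neg E_{\alpha,u/b}. \]
Thus $G_\alpha$ says that $\alpha$ always chooses the least value that can be extended. Let $W$ replace $[u/a]$ by the disjunction of all $G_\alpha$ for which $\alpha$ ends with $u/a$. These formulas have size $(sn^t)^{O(1)}$ and depth $O(t)$.

The Frege proof assumes $\tr K$. Going upwards, it proves
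\[ \Bigl(\bigwedge_{x/a\in\alpha}[x/a]\Bigr)\to E_\alpha \]
for every $\alpha$, by considering the value of each child separately. This gives $\bigvee_a E_{u/a}$ for each root $u$.

Going downwards, it proves that exactly one $G_\alpha$ holds among the $\alpha$ that end at a given vertex. Indeed, $G_\alpha$ implies $E_\alpha$, so each child has a least possible value. Moreover, $G_\alpha$ implies $G_\beta$ for all prefixes $\beta$ of $\alpha$. Hence it implies that $W$ agrees with $\alpha$. Since it also implies $P_\alpha$, every member of $K$ is true under $W$. There are at most $sn^t$ assignments $\alpha$, and each step has a derivation of the stated size and depth.
\end{proof}

\begin{thm}\label{width}
Let $\Psi(\Sigma)$ have a refutation of size $s$.
\begin{enumerate}
\item If its lemmas have tree-depth at most $t$, then $\Gamma(\Sigma)$ has a Frege refutation of size $(sn^t)^{O(1)}$ and depth $O(t)$.
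\item If its lemmas have tree-width at most $w$, with $w\ge1$, then a Frege refutation of $\Gamma(\Sigma)$ can be constructed in time $s^{O(w\log n)}$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (1) follows from Lemmas~\ref{select} and~\ref{depth}. A graph of tree-width at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half its order. Finding such sets recursively, by exhaustive search, gives an elimination forest of height at most $(w+1)(1+\log_2s)$. The same two lemmas now give (2).
\end{proof}

\section{Forests with an Excluded Minor}\label{sec-rank}

A proper minor-closed class of forests may contain arbitrarily long paths, so its tree-depth need not be bounded. We show that it still has selectors of constant depth.

\begin{defi}
In a rooted forest, a leaf has \emph{rank} $0$. The rank of another vertex is the largest rank of its children, increased by one if at least two children attain it. A child is \emph{heavy} if it has the same rank as its parent, and \emph{light} otherwise.
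\end{defi}

This is the Strahler number. A vertex has at most one heavy child, so the edges to heavy children divide the forest into \emph{heavy paths}. By induction, a tree of rank $k$ has the complete binary tree with $k+1$ levels as a minor. Every forest is a minor of some complete binary tree. The ranks in a proper minor-closed class of forests are therefore bounded, for any choice of roots.

\begin{lem}\label{rank}
Fix $n$ and $k$. For bodies over the predicates of $\Psi(\Sigma)$ whose graphs are rooted forests of rank at most $k$, selectors of constant depth can be constructed in polynomial time.
\end{lem}
\begin{proof}
We first describe a matching algorithm. Going upwards, it computes sets $L_u,S_u\subseteq[n]$ and a \emph{forced value} $f_u$, which may be undefined. Write $h$ for the heavy child of $u$. Undefined values and missing vertices exclude nothing.
\begin{itemize}
\item $L_u$ contains the values that satisfy the unary atoms of $u$ and are not forced values of light children of $u$.
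\item $S_u=L_u\setminus\{f_h\}$.
\item $f_u=a$ if $L_u=\{a\}$, or if $L_u=\{a,b\}$ with $a\ne b$ and $f_h=b$. Otherwise $f_u$ is undefined.
\end{itemize}
Going downwards, it lets $w_u$ be the least member of $S_u$ different from $w_p$, where $p$ is the parent of $u$, if there is such a member.

Assume that $K$ has a matching. By upward induction, its value at $u$ lies in $S_u$, and equals $f_u$ whenever $f_u$ is defined. In particular, every $S_u$ is non-empty. If $S_u=\{a\}$, then $f_u=a$, and so $a\notin S_p$. Downward induction now shows that every $w_u$ is defined. Hence the $w_u$ form a matching.

Each step of this argument concerns one vertex and its children, which can be treated one at a time. It therefore becomes a constant-depth proof of $\tr K\to\tr K W$, with $W$ replacing $[u/a]$ by ``$w_u=a$'', once we have constant-depth formulas for these quantities and short constant-depth proofs of their defining equations. It remains to construct these.

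Consider bits $\beta_1,\ldots,\beta_m$ along a path. Suppose that $\beta_i$ is \emph{reset} to a given formula $V_i$ when a given formula $R_i$ holds, and equals $\beta_{i-1}$ otherwise, with $R_1=\top$. Then we can define
\[ \beta_i=\bigvee_{j\le i}\Bigl(R_j\wedge V_j\wedge\bigwedge_{j<l\le i}\neg R_l\Bigr). \tag{$*$} \]
If every step without a reset negates the previous bit, replace $V_j$ by $\neg V_j$ whenever $i-j$ is odd. In both cases the depth grows by a constant and the size by a polynomial factor. The recurrence has a short proof with only constant additional depth, by cases on the position of the last reset.

We treat the heavy paths in order of increasing rank. Light children have smaller rank, so formulas for the $L_u$ on the current path are available. Two uses of $(*)$ give the forced values.

First, for $1\le|L_u|\le2$, we define a \emph{candidate} $g_u\in L_u$. It is represented by a bit that selects the least or the greatest member. If $L_u=L_h$ has two members, negate the bit of $h$. Otherwise reset the bit, choosing a member outside $L_h$ if possible. For other sizes of $L_u$, reset it to $0$. If $u$ has no heavy child, take $L_h=\emptyset$.

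Whenever $f_u$ is defined, it equals $g_u$. This is clear if $|L_u|=1$. Suppose that $L_u=\{a,b\}$ and $f_h=b$. Then $b\in L_h$ and $|L_h|\le2$, and $g_h=b$ by induction. If $L_h=L_u$, negating the bit gives $g_u=a$. Otherwise $L_u\setminus L_h=\{a\}$, and the reset gives $g_u=a$.

Second, let $\delta_u$ say that $f_u$ is defined. It equals $\delta_h$ if $|L_u|=2$, $1\le|L_h|\le2$ and $g_h\in L_u$. Otherwise it is reset to the truth value of $|L_u|=1$. So $(*)$ applies again, and we express $f_u=a$ by $\delta_u\wedge(g_u=a)$. The defining equation of $f_u$ follows from the two recurrences by the case distinction just given, which has constant size.

For the $w_u$, we treat the heavy paths in order of decreasing rank, and on each path the values $a=1,\ldots,n$ in order. The bit ``$w_u=a$'' is reset to $0$ if $a\notin S_u$ or if $u$ has received a smaller value. Otherwise it is the negation of ``$w_p=a$''. At the top of the path, the latter formula is already available, or is false because there is no parent. Thus $(*)$ applies once for each $a$.

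Altogether $(*)$ is nested at most $(k+1)(n+2)$ times. The formulas and proofs therefore have constant depth and polynomial size.
\end{proof}

\section{Classification of Lemma Shapes}\label{sec-class}

\begin{proof}[Proof of Theorem~\ref{main}]
For (1), a proper minor-closed class of forests has bounded rank, so Lemmas~\ref{rank} and~\ref{select} give the simulation. If $\mathcal C$ omits a path, depth-first search gives elimination forests of bounded height, and we use Lemma~\ref{depth} in place of Lemma~\ref{rank}. The statements about the pigeonhole problem follow from F4 and Theorem~\ref{frege}.

For (2), a minor-closed class that omits a planar graph has bounded tree-width \cite{RS}. Since $n$ is fixed, Theorems~\ref{frege} and~\ref{width}(2) give the two polynomial simulations. Matching at bounded tree-width is polynomial by dynamic programming \cite{Fr}.

For (3), use Theorems~\ref{ef} and~\ref{efback}. Matching is in NP. Matching a planar set of disequalities into three elements is planar 3-colouring, which is NP-complete \cite{GJS}.
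\end{proof}

\begin{cor}\label{conseq}
Fix $n\ge3$ and consider the sets $\Psi(\Sigma)$ with $n$ values.
\begin{enumerate}
\item For fixed $w$, a refutation with lemmas of tree-width at most $w$ can be translated in polynomial time into one whose lemmas are forests.
\item Every refutation can be translated in polynomial time into one whose lemmas are planar and can be matched into named interpretations in polynomial time.
\item Requiring lemmas to be forests increases the least refutation size at most polynomially if and only if the least Frege size of every unsatisfiable clause set is polynomially bounded in its least extended Frege size.
\end{enumerate}
\end{cor}
\begin{proof}
For (1), compose Theorems~\ref{width}(2) and~\ref{frege}. For (2), compose Theorems~\ref{efback} and~\ref{ef}. Part (3) follows from Theorem~\ref{main}, because every clause set can be read as a finite domain problem.
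\end{proof}

\section{First-Order Clauses over Growing Domains}\label{sec-fo}

In finite model search, the clauses are fixed and the domain grows. We consider clauses built from function symbols and equality. After flattening, each has the form $\Phi\to\bot$, where $\Phi$ consists of disequalities and of atoms $F(\overline x,y)$ that stand for $f(\overline x)\approx y$.

\begin{defi}
Let $\mathcal T$ be a finite set of flattened clauses. The set $\Psi_n(\mathcal T)$ consists of $\mathcal T$, (N1)--(N4), and the following formulas for each $F$:
\[
\begin{array}{ll}
\text{(totality)} & \to\exists y\,F(\overline x,y)\\
\text{(functionality)} & F(\overline x,y),\ F(\overline x,y'),\ y\nap y'\to\bot\\
\text{(replacement)} & F(\ldots,x',\ldots),\ A_a(x'),\ A_a(x)\to F(\ldots,x,\ldots).
\end{array}
\]
Replacement is included for every argument position and every $a\in[n]$.

The \emph{grounding} $\Gamma_n(\mathcal T)$ is $\Gamma(\Sigma)$ for the following problem $\Sigma$. Its cells are the terms $f(\overline a)$ with arguments in $[n]$. Its nogoods are the instances of the clauses of $\mathcal T$ under assignments that satisfy their disequalities.
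\end{defi}

Replacement is a logical consequence of (N4). We include it because the calculus has no rule for substituting equals.

\begin{thm}\label{fo}
Fix $\mathcal T$, and measure sizes as functions of $n\ge3$.
\begin{enumerate}
\item The $\Psi_n(\mathcal T)$ have polynomial-size refutations with lemmas of bounded tree-depth if and only if the $\Gamma_n(\mathcal T)$ have polynomial-size Frege refutations of bounded depth.
\item The $\Psi_n(\mathcal T)$ have quasi-polynomial-size refutations with lemmas of bounded tree-width if and only if the $\Gamma_n(\mathcal T)$ have quasi-polynomial-size Frege refutations.
\item The $\Psi_n(\mathcal T)$ have polynomial-size refutations if and only if the $\Gamma_n(\mathcal T)$ have polynomial-size extended Frege refutations.
\end{enumerate}
\end{thm}
\begin{proof}
For the implications from left to right, translate $F(\overline x,y)$ as
\[ \bigvee_{\overline a,b}\Bigl([f(\overline a)/b]\wedge[y/b]\wedge\bigwedge_i[x_i/a_i]\Bigr). \]
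Every input formula has a bounded number of variables. Its translation follows from $\Gamma_n(\mathcal T)$ by a constant-depth distinction of $n^{O(1)}$ cases. So Lemma~\ref{local} holds for $\Psi_n(\mathcal T)$. The rest of Section~\ref{sec-back} does not depend on the arity of atoms, and Theorems~\ref{width} and~\ref{efback} apply.

For the converse, we repeat the constructions of Theorems~\ref{frege} and~\ref{ef}. For a cell $c=f(a_1,\ldots,a_k)$, replace each atom $c(v)$ by
\[ F(x_1,\ldots,x_k,v),\ A_{a_1}(x_1),\ \ldots,\ A_{a_k}(x_k), \]
with new variables $x_i$. This increases tree-width and tree-depth by at most a constant. FORGET is obtained by existential resolution with totality, followed by ERASE on the $x_i$.

It remains to derive the bodies that replace (C2) and (C3). Let $\Phi\to\bot$ be a functionality formula or a member of $\mathcal T$. Take an assignment that satisfies its disequalities, and add the corresponding names to $\Phi$. This body is closed.

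If $K\cup\{F(\ldots,x,\ldots)\}$ is closed and $A_a(x)\in K$, then disjunction resolution with replacement gives
\[ K\cup\{F(\ldots,x',\ldots),\ A_a(x')\} \]
for a new variable $x'$. Do this for every position of every $F$-atom. The original variables now occur only in names and in disequalities between differently named variables. ERASE removes them. What remains is the required body, after repeated copies have been merged. All these lemmas have a bounded number of variables.

For (1), note finally that $\log s/\log n$ is bounded when $s$ is polynomial in $n$. Theorem~\ref{frege} then gives bounded tree-depth.
\end{proof}

\section{Conclusions}

On fixed named domains, the question raised in \cite{N} has an exact answer in terms of standard proof systems. Tree-shaped lemmas give Frege, and arbitrary lemmas give extended Frege. Among the minor-closed classes that contain the forests, the step from one to the other occurs where matching becomes NP-complete. Whether this step shortens proofs superpolynomially is equivalent to the open problem of separating the two systems. The gain of forests over each of their proper minor-closed subclasses is exponential and unconditional.

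Corollary~\ref{conseq}(2) shows that short proofs do not require hard matchings. Lemmas whose variables are essentially determined by evaluating a circuit already give the full strength, and they are easy to match into named interpretations.

Two questions remain. Theorem~\ref{main} does not classify the classes that contain a cycle and all paths, but omit some forest. Frege simulates them, and we do not know which of them attain its strength. The second question concerns search. Our refutations use lemmas that match no named interpretation, so a procedure that learns only from conflicts in such interpretations will not derive them. It would be useful to find a learning scheme for forests that makes some of their strength available to a prover.

\end{document}
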